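\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof of the Performance Guarantee for\\ Implicit Actor-Critic Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies defined by an optimization problem are attractive for offline reinforcement learning (RL) because they tolerate errors in their parameters. For the implicit actor-critic (iAC) method, Khattar and Jin bound the loss in return by a parameter-mismatch term plus a statistical term of order $n^{-1/3}$. In this paper, we give a short, self-contained proof of their theorem, which shows that the first term alone suffices. A telescoping sum bounds the loss by the error in the actions, and one weighted estimate on the optimality conditions bounds that error by the parameter mismatch. The resulting guarantee is deterministic and holds for every actor parameter.
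\end{abstract}

\section{Introduction}
Offline RL seeks a good policy from a fixed set of $n$ transitions. In the iAC method of Khattar and Jin \cite{KJ}, the policy $\pi_\theta$ plays the first action of a plan with horizon $T$, and each stage of the planning problem has $d$ learnable parameters. Let $\theta^*$ be the best parameter, let $\theta^{(K)}$ be the parameter after $K$ training iterations, and let $Z$ bound the entries of $\theta^{(K)}-\theta^*$ in absolute value.

Their main result \cite[Thm.~4.1]{KJ} concerns linear surrogate rewards, zero realizability error, and a suitably tuned regularization weight $\beta$. It states that, with probability at least $1-\delta$, the $\gamma$-discounted return $J$ satisfies
\begin{equation}\label{eq:target}
\begin{aligned}
J(\pi_{\theta^*})-J(\pi_{\theta^{(K)}})
&\le \mathcal{O}\left(\frac{Z\sqrt d\,(1-\lambda^{T+1})}{(1-\lambda)(1-\gamma)}\right)\\
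&+\mathcal{O}\left(\frac{\psi_{max}\sqrt{C^*}\,C_{\mathcal F,\Pi}^{1/3}}{(1-\gamma)n^{1/3}\delta^{1/3}}\right).
\end{aligned}
\end{equation}
Here $\lambda\in(0,1)$ is the rate in the exponentially decaying sensitivity (EDS) property of the planner, $\psi_{max}$ bounds the critics, $C^*$ measures data coverage, and $C_{\mathcal F,\Pi}$ bounds the number of critical regions.

The proof in \cite{KJ} expands the loss into four terms around the \emph{learned} critic. Three of them are controlled by the statistical analysis of \cite[Thm.~14]{CXJA} and five lemmas on covering numbers. The fourth is controlled by a local sensitivity bound imported from \cite{LHQLW}. In this paper, we ask \emph{how much of this machinery the bound \eqref{eq:target} requires.}

The left side of \eqref{eq:target} does not involve the learned critic, so we may expand around any critic we like. The realizability assumption supplies one with zero Bellman error, and it has the same Lipschitz bound as the learned one. With this choice, nothing is left to estimate from data.

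\emph{Contributions.} First, we prove \eqref{eq:target} without its second term, for every parameter and hence for every dataset (Theorem~\ref{thm:main}). No concentration inequality, covering number, or coverage condition is used. Second, we prove the required EDS bound directly (Lemma~\ref{lem:eds}). The only outside tools are Taylor's theorem, the implicit function theorem, and the Karush--Kuhn--Tucker (KKT) conditions. The latter are necessary for optimality under the linear independence constraint qualification (LICQ) and sufficient under convexity.

\subsection{Related Work}
Bounding a difference of returns by a distance between actions is a known use of the performance difference lemma \cite{KL}. Maran et al.\ \cite{MMR} do this for Lipschitz Q-functions; see also \cite{PRB}. Our Lemma~\ref{lem:value} is their bound with an approximate Q-function, obtained from the standard telescoping identity used in \cite{XJ,CXJA}. Our observation is that it removes the statistical part of \cite{KJ}.

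The sensitivity bound in \cite{LHQLW} rests on Shin et al.\ \cite[Thm.~4.5]{SAZ}, who prove local EDS even for nonconvex programs. They combine directional differentiability of solution maps \cite{DR} with decay estimates for inverses of banded matrices. In contrast, we compare two KKT systems directly, as is classical for monotone variational inequalities, and insert exponential weights. Such weights go back to Combes and Thomas \cite{CT}. Gr\"une et al.\ \cite{GSS} use them to obtain horizon-independent neighborhoods for optimality systems given by equations; see also \cite{HS}. We handle inequality constraints through the entrywise bound \eqref{eq:comp}, which is unaffected by weighting.

\emph{Notation.} The subscripts $t,j,k$ select stage blocks of a vector, and $i$ selects a single entry. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|u\|_\infty\coloneqq\max_t\|u_t\|$.

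\emph{Paper organization.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:iac} gives the assumptions on the actor and critic and states the sensitivity bound. Section~\ref{sec:theory} states the guarantee, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Markov decision process}
Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov decision process with bounded reward, $\gamma\in(0,1)$, and a fixed initial distribution. All functions are measurable. A deterministic policy $\pi$ has return $J(\pi)\coloneqq\mathbb E\sum_{t\ge0}\gamma^tr(s_t,\pi(s_t))$. Its visitation distribution $d^\pi$ is the mixture of the laws of $(s_t,\pi(s_t))$ with weights $(1-\gamma)\gamma^t$. Its Bellman operator is
\[
(\mathcal T^\pi f)(s,a)\coloneqq r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi(s')).
\]

\subsection{Optimization solution functions}
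Let $\theta=(\zeta_0,\dots,\zeta_T)$ range over a compact convex set $\Theta\subseteq\mathbb R^{d(T+1)}$. At state $s$, the actor solves
\begin{equation}\label{eq:actor}
\begin{aligned}
\min_x\quad &F(x;\theta)\coloneqq\sum_{t=0}^TF_t\\
\text{s.t.}\quad &c_i(x;\theta)\le0\ \ (i\in\mathcal I),\quad c_i(x;\theta)=0\ \ (i\in\mathcal E).
\end{aligned}
\end{equation}
The block $x_0$ is the current action, and $x_1,\dots,x_T$ hold the planned states and actions. The cost $F$ is the negated surrogate reward, and $c=(c_0,\dots,c_T)$ stacks all constraints by stage. The functions $F_t$ and $c_t$ depend only on $(x_t,x_{t+1},\zeta_t)$ and on $s$, which we suppress. There is no block $x_{T+1}$.

We let $\pi_\theta(s)$ be the block $x_0$ of a minimizer, with any rule for ties, and put $\Pi\coloneqq\{\pi_\theta:\theta\in\Theta\}$. In \cite{KJ}, the horizon shrinks within each planning period. This is covered by including the clock in $s$ and renumbering the remaining stages, which only shortens the sums below.

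\begin{assumption}[{cf.\ \cite[Assumption 2]{KJ}}]\label{as:convex}
The functions $F$ and $c$ are continuous. In $x$, the cost and inequality constraints are convex, and the equality constraints are affine. For all $s$ and $\theta$, the feasible set is nonempty and lies in $\{\|x\|_\infty\le D\}$.
\end{assumption}

The assumption in \cite{KJ} asks for strict convexity, while the theorem there takes a linear objective. Convexity of the cost covers both cases.

\section{Implicit Actor-Critic (iAC) framework}\label{sec:iac}
\subsection{Regularity of the actor}
Assumption 3 of \cite{KJ} requires LICQ and the strong second-order sufficiency condition (SSOSC) at $\theta^*$, the conditions used in \cite{SAZ} for twice continuously differentiable data. We name their constants in order to say what $\mathcal O(\cdot)$ hides.

Let $L\coloneqq F+y^\top c$. Let $x^*$ be the minimizer at $\theta^*$, with multiplier $y^*$, and put
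\[
c^*\coloneqq c,\qquad G\coloneqq\nabla_xc,\qquad W\coloneqq\nabla^2_{xx}L,
\]
all evaluated at $(x^*,y^*;\theta^*)$. Convexity gives $W\succeq0$.

\begin{assumption}[{cf.\ \cite[Assumption 3]{KJ}}]\label{as:reg}
There are $\sigma,\tau,M>0$ and a modulus of continuity $\omega$ such that, at every state:

\emph{1) LICQ:} $\|G^\top v\|\ge\sigma\|v\|$ for all $v$ supported on $\mathcal N\coloneqq\{i:|c_i^*|\le\tau\}$.

\emph{2) SSOSC:} $u^\top Wu+\sum_{i\in\mathcal B}(Gu)_i^2\ge\sigma\|u\|^2$ for all $u$, where $\mathcal B\coloneqq\mathcal E\cup\{i\in\mathcal I:y_i^*\ge\tau\}$.

\emph{3) Smoothness:} $\|y^*\|_\infty\le M$. Within $\|\cdot\|_\infty$-distance $\tau$ of $x^*$ and $\theta^*$, the first and second derivatives of each $F_t$ and $c_t$ have norm at most $M$ and modulus $\omega$.
\end{assumption}

At a single state, take $\tau$ below every nonzero $|c_i^*|$ and $|y_i^*|$. Then 1) and 2) are exactly LICQ and SSOSC. We take the constants to be common to all states, as are the EDS constants in \cite[Prop.~1]{KJ}. This is automatic for smooth data on a compact state space, and without it a bound linear in $Z$ can fail (see the Appendix).

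\subsection{Critic class}
The critics of \cite{KJ} are monotone functions of an optimal value. We need only two properties of their class $\mathcal F$.

\begin{assumption}[{\cite[Assumptions 4 and 5]{KJ}}]\label{as:critic}
Each $f\in\mathcal F$ is bounded and $L_\psi$-Lipschitz in the action. For each $\pi\in\Pi$, some $f\in\mathcal F$ satisfies
\[
\mathbb E_{d^{\pi'}}\big[(f-\mathcal T^\pi f)^2\big]\le\epsilon_{\mathcal F}\qquad\text{for all }\pi'\in\Pi.
\]
\end{assumption}

\subsection{Robustness of the actor}
The iAC algorithm alternates a pessimistic critic update with a maximization over $\Theta$. We use only that its output lies in $\Theta$, so the next lemma concerns an arbitrary parameter.

\begin{lemma}\label{lem:eds}
Under Assumptions \ref{as:convex} and \ref{as:reg}, there are $H\ge1$ and $\lambda\in(0,1)$ depending only on $(\sigma,M)$, and $\varrho>0$ depending only on $(\sigma,M,\tau,\omega)$, with the following property. If $\theta\in\Theta$ and $\|\theta-\theta^*\|_\infty\le\varrho$, then for every $s$,
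\begin{equation}\label{eq:eds}
\|\pi_\theta(s)-\pi_{\theta^*}(s)\|\le H\sum_{t=0}^T\lambda^t\|\zeta_t-\zeta_t^*\|.
\end{equation}
\end{lemma}

The radius $\varrho$ is measured stage by stage and does not involve $T$. Parameters outside it can therefore be handled by the boundedness of the actions, without a factor that grows with the horizon.

\section{Theoretical analysis for iAC}\label{sec:theory}
We first pass from errors in the actions to a loss in return.

\begin{lemma}\label{lem:value}
Under Assumption \ref{as:critic}, every $\pi\in\Pi$ satisfies
\[
J(\pi_{\theta^*})-J(\pi)\le\frac{L_\psi\sup_s\|\pi_{\theta^*}(s)-\pi(s)\|+2\sqrt{\epsilon_{\mathcal F}}}{1-\gamma}.
\]
\end{lemma}

\subsection{Performance guarantee}
The two lemmas combine into the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:convex}--\ref{as:critic} hold, take $H,\lambda,\varrho$ from Lemma~\ref{lem:eds}, and put $\bar H\coloneqq\max\{H,2D/\varrho\}$. For every $\theta\in\Theta$ and $Z\ge\max_i|(\theta-\theta^*)_i|$,
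\[
J(\pi_{\theta^*})-J(\pi_\theta)\le L_\psi\bar H\,\frac{Z\sqrt d\,(1-\lambda^{T+1})}{(1-\lambda)(1-\gamma)}+\frac{2\sqrt{\epsilon_{\mathcal F}}}{1-\gamma}.
\]
In particular, if $\epsilon_{\mathcal F}=0$, then \eqref{eq:target} holds without its second term, for every dataset, every $\beta$, and every $K$.
\end{theorem}

The factor $L_\psi\bar H$ and the rate $\lambda$ depend only on the constants in the assumptions, so they are uniform in $T$ whenever those constants are. The theorem does not need Lipschitz transitions or coverage \cite[Assumptions 1 and 6]{KJ}, a linear surrogate reward, or the smallness condition of \cite[Prop.~1]{KJ}.

One may also read \eqref{eq:target} as conditional on \eqref{eq:eds} with given $H$ and $\lambda$, which is how \cite[Lemma~1]{KJ} is phrased. In that reading, Assumptions \ref{as:convex} and \ref{as:reg} are not needed. Lemma~\ref{lem:value} alone gives the bound, with $\bar H=H$ and the same $\lambda$.

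The data affect the guarantee only through $Z$. Like \eqref{eq:target}, Theorem~\ref{thm:main} does not assert that training makes $Z$ small.

\section{Conclusion}\label{sec:concl}
We derived the iAC guarantee from a telescoping sum and a weighted comparison of two KKT systems, and found its statistical term to be unnecessary. Turning the guarantee into a rate in $n$ would require a bound on the parameter mismatch itself.

\appendices
\section{Proofs}

\textbf{Proof of Lemma \ref{lem:eds}.}
\begin{proof}
Fix $s$, and let $C$ denote constants that depend only on $(\sigma,M)$. The matrices below couple only adjacent stages, so their norms are at most three times their largest block norm. In particular, $\|G\|,\|W\|\le C$.

Let $\varepsilon\in(0,1]$, to be fixed in Step 2, and put $\lambda\coloneqq1/(1+\varepsilon)$. Let $\eta\in(0,\tau)$ be sufficiently small in terms of $(\varepsilon,\sigma,M,\tau,\omega)$. For a minimizer $x$ at $\theta$, write
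\[
u\coloneqq x-x^*,\quad w\coloneqq c(x;\theta)-c^*,\quad e\coloneqq\theta-\theta^*.
\]
In Steps 1 and 2 we suppose that $\|u\|_\infty,\|e\|_\infty\le\eta$. Step 3 removes the condition on $u$.

\emph{Step 1: Complementarity.} We have $\|w\|_\infty\le C\eta\le\tau$, so every constraint active at $x$ or $x^*$ belongs to $\mathcal N$. Also, $\|\nabla_xc(x;\theta)-G\|\le C\eta<\sigma$, so LICQ holds at $x$. Hence $x$ has a multiplier $y$, and $v\coloneqq y-y^*$ is supported on $\mathcal N$. We claim that
\begin{equation}\label{eq:comp}
v_iw_i\ge\mathbf 1_{\{i\in\mathcal B\}}\,w_i^2\qquad\text{for all }i.
\end{equation}
For $i\in\mathcal E$, we have $w_i=0$. For $i\in\mathcal I$, complementary slackness gives $v_iw_i=-y_ic_i^*-y_i^*c_i(x;\theta)\ge0$. If moreover $y_i^*\ge\tau$, then $c_i^*=0$ and $v_iw_i=y_i^*|w_i|\ge w_i^2$.

\emph{Step 2: Weighted estimate.} Put $z_t\coloneqq(u_t,v_t)$. Stationarity at $x$ reads
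\[
\nabla_xL(x,y^*;\theta)+\nabla_xc(x;\theta)^\top v=0.
\]
Expand this equation and $w$ about $(x^*,\theta^*)$, using $\nabla_xL(x^*,y^*;\theta^*)=0$. Since $\eta$ is small, block $t$ of $(Wu+G^\top v,\ Gu-w)$ has norm at most
\begin{equation}\label{eq:taylor}
\sum_{|k-t|\le1}\big(\varepsilon\|z_k\|+C\|e_k\|\big).
\end{equation}

Fix a stage $j$, and let a hat denote multiplication of each block $t$ by $\alpha_t\coloneqq\lambda^{|t-j|}$. Define
\[
p\coloneqq W\hat u+G^\top\hat v,\quad q\coloneqq G\hat u-\hat w,\quad R\coloneqq\|(p,q)\|.
\]
Adjacent weights satisfy $|\alpha_t-\alpha_k|\le\varepsilon\alpha_k$. Thus $(W\hat u)_t$ differs from $\alpha_t(Wu)_t$ by at most $C\varepsilon\sum_{|k-t|\le1}\|\hat u_k\|$, and likewise for $G$ and $G^\top$. Multiplying \eqref{eq:taylor} by $\alpha_t$ and summing squares over $t$ gives
\begin{equation}\label{eq:res}
R\le C\big(\varepsilon\|\hat z\|+\|\hat e\|\big).
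\end{equation}

The weights preserve both \eqref{eq:comp} and the support of $v$. By SSOSC and $W\succeq0$,
\begin{align*}
\sigma\|\hat u\|^2&\le\hat u^\top W\hat u+\textstyle\sum_{i\in\mathcal B}(\hat w_i+q_i)^2\\
&\le2\big(\hat u^\top W\hat u+\hat v^\top\hat w\big)+2\|q\|^2\\
&=2\big(\hat u^\top p-\hat v^\top q\big)+2\|q\|^2\le2\|\hat z\|R+2R^2.
\end{align*}
By LICQ, $\sigma\|\hat v\|\le\|p-W\hat u\|\le R+C\|\hat u\|$. Together these give $\|\hat z\|^2\le C(\|\hat z\|R+R^2)$, and hence $\|\hat z\|\le CR$.

By \eqref{eq:res}, $\|\hat z\|\le C_0(\varepsilon\|\hat z\|+\|\hat e\|)$ for some $C_0\ge1$ that depends only on $(\sigma,M)$. Choose $H\coloneqq2C_0$ and $\varepsilon\coloneqq1/H$. Then $\|\hat z\|\le H\|\hat e\|$, and since $\alpha_j=1$,
\begin{equation}\label{eq:stage}
\|z_j\|\le H\sum_{t=0}^T\lambda^{|t-j|}\|e_t\|\qquad\text{for every }j.
\end{equation}

\emph{Step 3: Continuation.} Put $\varrho\coloneqq\eta(1-\lambda)/(4H)$ and let $\|\theta-\theta^*\|_\infty\le\varrho$. Call a point of the segment $[\theta^*,\theta]$ \emph{good} if it has a minimizer with $\|u\|_\infty\le\eta$. By \eqref{eq:stage}, any such minimizer has $\|z\|_\infty\le\eta/2$. The set of minimizers is convex, so all minimizers at a good point have $\|u\|_\infty\le\eta/2$.

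The good points form a closed set. Indeed, their KKT pairs are bounded, and a limit of KKT pairs is a KKT pair, which gives a minimizer by convexity.

They also form an open subset of the segment. Let $\theta'$ be good with minimizer $x'$, and let $\theta^m\to\theta'$. By LICQ at $x'$, the implicit function theorem applied to the active constraints gives points feasible for $\theta^m$ that tend to $x'$. The minimizers at $\theta^m$ are bounded, and each of their limit points is therefore feasible for $\theta'$ with cost at most $F(x';\theta')$. Such a point is a minimizer and lies within $\eta/2$ of $x^*$. Hence $\theta^m$ is good for large $m$.

Since $\theta^*$ is good, so is $\theta$. Now \eqref{eq:stage} with $j=0$ gives \eqref{eq:eds}.
\end{proof}

\textbf{Proof of Lemma \ref{lem:value}.}
\begin{proof}
Take the critic $f$ that Assumption~\ref{as:critic} provides for $\pi$, and put $V(s)\coloneqq f(s,\pi(s))$. Along a trajectory of any $\pi'\in\Pi$, telescoping gives
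\begin{align*}
&J(\pi')-\mathbb E\,V(s_0)\\
&\quad=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)\big]\\
&\quad=\frac1{1-\gamma}\,\mathbb E_{d^{\pi'}}\big[(\mathcal T^\pi f)(s,a)-f(s,\pi(s))\big].
\end{align*}
By Cauchy--Schwarz, replacing $\mathcal T^\pi f$ by $f$ changes the last expectation by at most $\sqrt{\epsilon_{\mathcal F}}$. The integrand then becomes $f(s,\pi'(s))-f(s,\pi(s))$. This is zero for $\pi'=\pi$, and at most $L_\psi\|\pi_{\theta^*}(s)-\pi(s)\|$ for $\pi'=\pi_{\theta^*}$. Subtracting the two cases proves the lemma.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Each block of $\theta-\theta^*$ has norm at most $Z\sqrt d$. If $\|\theta-\theta^*\|_\infty\le\varrho$, Lemma~\ref{lem:eds} gives
\[
\|\pi_\theta(s)-\pi_{\theta^*}(s)\|\le\bar HZ\sqrt d\,\frac{1-\lambda^{T+1}}{1-\lambda}.
\]
Otherwise $Z\sqrt d>\varrho$, and the same inequality holds because its right side is at least $2D$. Apply Lemma~\ref{lem:value}. For the last assertion, take $\theta=\theta^{(K)}$.
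\end{proof}

\section{Additional details on Assumption \ref{as:reg}}
The two remarks below explain the uniformity in $s$. They are not used in the proofs.

\textbf{Compact state spaces.} Let $\mathcal S$ be compact, let $F$ and $c$ be twice continuously differentiable in $(x,\theta,s)$, and let Assumption~\ref{as:convex}, LICQ, and SSOSC hold at each state. By SSOSC and convexity, $x^*$ is unique. It is continuous in $s$ by the openness argument of Step 3, with $s$ as the parameter. By LICQ, $y^*$ is then continuous too.

At a given state, take $\tau$ below every nonzero $|c_i^*|$ and $|y_i^*|$. At nearby states, $\mathcal N$ is no larger and $\mathcal B$ is no smaller, so 1) and 2) persist with $\sigma/2$. Both conditions weaken as $\sigma$ and $\tau$ decrease, so a finite cover gives common constants. Compactness also gives 3).

\textbf{Some uniformity is needed.} Let the states be independent and uniform on $(0,1]$, with $r(s,a)=-a$. Let the actor minimize $sa^2/2-\zeta a$ over $a\in[-1,1]$, where $\zeta\in[0,1]$. Then $\pi_\zeta(s)=\min\{\zeta/s,1\}$ and $\zeta^*=0$. LICQ and SSOSC hold at every state, and each Q-function equals $-a$ plus a constant. Yet the loss is $\zeta(1+\log(1/\zeta))/(1-\gamma)$, which is not $\mathcal O(\zeta)$.

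\end{document}
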